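\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Muon}{\textsf{Muon}}

\title{\bf Muon with Nesterov Momentum beyond the Worst Case:\\ Heavy-Tailed Noise, Any Batch Size, and Descent Length}
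\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the gradient noise has a finite moment of order $\alpha\in(1,2]$, \Muon{} is known to reach an $\eps$-stationary point with $\cO(\eps^{-(3\alpha-2)/(\alpha-1)})$ samples. If the noise grows with the gradient, this guarantee also requires a large batch. We improve both points for \Muon{} with Nesterov momentum and inexact polar decomposition, without changing the update. First, the known rate holds at every batch size, including one. Second, we prove the sharper complexity $\cO(\Lambda(\eps)\,\eps^{-(2\alpha-1)/(\alpha-1)})$, where the \emph{descent length} $\Lambda(\eps)$ never exceeds the initial function gap divided by $\eps$. If the initial sublevel set is bounded, $\Lambda$ is bounded for every real-analytic or semialgebraic objective, and for almost every linear perturbation of any smooth objective. The complexity then falls by a full power of $\eps$; under finite variance it goes from $\eps^{-4}$ to $\eps^{-3}$. Lower bounds show that the condition replacing the batch threshold is necessary up to a constant, and that the new exponent is exact for a random iterate of constant-parameter \Muon{}.
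\end{abstract}

\section{Introduction}

The hidden-layer weights of a neural network are matrices, and \Muon{} \cite{jordan} uses this structure by orthogonalizing its momentum before each step. For the problem $\min_{X\in\R^{m\times n}}f(X)$, its Nesterov form is
\begin{equation}\label{eq:muon}
G_k=\frac1B\sum_{i=1}^BG_k^i,\qquad C_k=\beta C_{k-1}+G_k,\qquad M_k=\beta C_k+G_k,\qquad X_{k+1}=X_k-\eta\,\cT(M_k).
\end{equation}
The $G_k^i$ are stochastic gradients at $X_k$, the parameters satisfy $\beta\in(0,1)$ and $\eta>0$, and $\cT$ is a possibly random approximation of the polar map $U\Sigma V^\top\mapsto UV^\top$.

Choudhury, Cheng, Tak\'a\v{c}, Na and Kolar \cite{source} analyze \eqref{eq:muon} when the $\alpha$-th moment of the noise is at most $\sigma_0^\alpha+\sigma_1^\alpha\|\nabla f\|_F^\alpha$. Throughout, we write
\[
r:=\frac{\alpha}{\alpha-1}\ge2,\qquad\text{so that}\qquad r+1=\frac{2\alpha-1}{\alpha-1},\qquad r+2=\frac{3\alpha-2}{\alpha-1}.
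\]
Their main theorem gives the sample complexity $\cO(\eps^{-(r+2)})$. It requires $B\gtrsim(\sqrt{d_0}\,\sigma_1/\theta)^r$, where $d_0=\min\{m,n\}$ and $\theta\le1$ measures the quality of $\cT$. This threshold is severe: for $d_0=768$, $\sigma_1=1$ and $\alpha=4/3$, the factor $(\sqrt{d_0}\sigma_1)^r$ alone exceeds $5\cdot10^5$.

The exponent $r+2$ raises a second question. It is optimal in the worst case \cite{zhang20,liu}, but the hard objective, and even its dimension, change with $\eps$. These lower bounds do not determine how \Muon{} behaves on a fixed loss as $\eps\to0$.

We show that the batch threshold is unnecessary, and that the exponent drops to $r+1$ on broad classes of non-convex losses. Table~\ref{tab} places these results next to earlier ones.

\begin{table}[ht]
\centering\small
\caption{Dependence on $\eps$ and on the batch size. The cited works measure smoothness and noise in different norms, so constants are not compared. The last row assumes a bounded initial sublevel set, and its constant depends on $f$.}\label{tab}
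\begin{tabular}{llll}
\toprule
Paper & Batch size & Objective & Samples\\
\midrule
Liu and Zhou \cite{liu} (normalized SGD) & grows with $\sigma_1$ & smooth & $\eps^{-(r+2)}$\\
Yu et al.\ \cite{yu} & grows with $\sigma_1$ & smooth & $\eps^{-(r+2)}$\\
Choudhury et al.\ \cite{source} & grows with $\sigma_1$ & smooth & $\eps^{-(r+2)}$\\
H\"ubler et al.\ \cite{hps} & assumes $\sigma_1=0$ & smooth & $\eps^{-(r+2)}$\\
Zhang and Lin \cite{zl} & grows with $\sigma_1$ & smooth & $\eps^{-(r+2)}$\\
Zhang and Lin \cite{zl} (modified update) & grows with $\sigma_1$ & Lipschitz Hessian & $\eps^{-(r+3/2)}$\\
\midrule
Theorem \ref{thm:batch} & any & smooth & $\eps^{-(r+2)}$\\
Corollary \ref{cor:complexity} & any & smooth & $\Lambda(\eps)\,\eps^{-(r+1)}$\\
\quad with Proposition \ref{prop:length} & any & analytic or generic & $\eps^{-(r+1)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main Contributions.}
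\begin{itemize}
\item \emph{No batch threshold.} Under the assumptions of \cite{source}, only $B/(1-\beta)$ has to be large (Theorem~\ref{thm:batch}). The usual schedules send $\beta\to1$, so they work with $B=1$ and without knowledge of $\sigma_1$.
\item \emph{A sharper complexity bound.} We replace the factor $(f(X_0)-f_\star)/\eps$ in the known bound by the smaller quantity $\Lambda(\eps)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:complexity}). The theorem needs smoothness and noise bounds on one sublevel set only.
\item \emph{A smaller exponent.} With a bounded initial sublevel set, the exponent becomes $r+1$ for analytic, definable and generic objectives, and $r+1+o(1)$ for all $C^\infty$ objectives (Proposition~\ref{prop:length}). Degenerate saddles and spurious local minima are allowed.
\item \emph{Lower bounds.} Propositions~\ref{prop:lb1} and~\ref{prop:lb2} show in what sense the condition on $B/(1-\beta)$ and the exponent $r+1$ are sharp.
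\item \emph{Column sketches.} Our guarantees cover the Kaczmarz-style sketch, whose analysis was left open in \cite{source} (Proposition~\ref{prop:kacz}).
\end{itemize}

\paragraph{Related Works.}
The closest work is \cite{source}, whose algorithm and oracle model we adopt. The underlying descent argument for normalized momentum is due to Cutkosky and Mehta \cite{cm}. It was extended to heavy tails, without clipping, in \cite{liu,hfh}. Liu and Zhou \cite{liu} introduced the $(\sigma_0,\sigma_1)$ model, and they point out that for large $\sigma_1$ their batch size must depend on $\alpha$. Sharp dimension factors in spectral geometry are obtained in \cite{hps,zl}; we do not improve those. Zhang and Lin \cite{zl} also reach the exponent $r+3/2$ by adding gradient transport.

Our proof reparametrizes function values, an idea of \L{}ojasiewicz \cite{loj} and Kurdyka \cite{kur}. The descent length is a truncated and regularized version of the integral of inverse slopes studied by Bolte et al.\ \cite{bdlm}. For exact gradient descent on definable functions, Josz \cite{josz} uses finite length to obtain an $o(1/k)$ stationarity rate. This is the deterministic precedent for the power of $\eps$ saved here. A noisy normalized trajectory need not have bounded length, so we bound only the part of it on which the gradient is large. Faster stochastic rates are also known under global conditions that exclude suboptimal stationary points \cite{fehk,kov}. We borrow the use of an exit time to localize assumptions from Li et al.\ \cite{li}.

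\section{Inexact and Sketched Polar Decomposition}\label{sec:polar}

Write $O_k=\cT(M_k)$. Let $\cF_k$ be the history before the $k$-th batch, and let $\cG_k=\sigma(\cF_k,G_k^1,\dots,G_k^B)$. We use the uniform oracle condition of \cite{source}.

\begin{assumption}\label{as:polar}
There are constants $\gamma\in[0,1)$ and $\nu\ge0$ such that, for all $k$,
\[
\ip{M_k}{\E[O_k\mid\cG_k]}\ge(1-\gamma)\|M_k\|_*,\qquad \E[\|O_k\|_{\rm op}^2\mid\cG_k]\le(1+\nu)^2 .
\]
\end{assumption}

Set $\theta:=1-\gamma$ and $D:=\sqrt{d_0}(1+\nu)\ge1$, so that $\E[\|O_k\|_F^2\mid\cG_k]\le D^2$. The exact polar map satisfies the assumption. So do the Frobenius-normalized Newton--Schulz iteration and its Gaussian sketch \cite[Appendix~B]{source}.

The experiments of \cite{source} also use the following column sketch. For $M\ne0$, draw $\ell\ge1$ independent indices $j$ with probabilities $\|Me_j\|^2/\|M\|_F^2$. Let $Q$ be an orthonormal basis for the span of the sampled vectors $(MM^\top)^hMe_j$, put $W=Q^\top M$, and return
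\[
\cT(M)=Q\,p_q(W/\|W\|_{\rm op}),\qquad \cT(0)=0.
\]
Here $p_q$ is the $q$-fold iterate of $(3x-x^3)/2$ or of $(15x-10x^3+3x^5)/8$, acting on singular values.

\begin{proposition}\label{prop:kacz}
For all integers $\ell\ge1$ and $h,q\ge0$, the column sketch with fresh indices at each iteration satisfies Assumption~\ref{as:polar} with $\gamma=1-1/d_0$ and $\nu=0$.
\end{proposition}

\section{Main Theoretical Results}\label{sec:main}

We first remove the batch threshold and then sharpen the rate. Proofs are in the appendix. The objective is continuously differentiable and bounded below by $f_\star$. The point $X_0$ is deterministic, and $C_{-1}=0$ unless stated otherwise. We abbreviate
\[
f_0=f(X_0),\qquad \Delta=f_0-f_\star>0,\qquad g_k=\|\nabla f(X_k)\|_F,\qquad \lambda=\Big(\frac{1-\beta}{B}\Big)^{1/r}.
\]
In asymptotic statements, $f$, $X_0$, $B$ and the constants in the assumptions are fixed. The next two assumptions are those of \cite{source}.

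\begin{assumption}\label{as:smooth}
For some $L>0$ and all $X,Y$, we have $\|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F$.
\end{assumption}

\begin{assumption}\label{as:noise}
Given the history, the samples drawn at a query point $X$ are independent and have mean $\nabla f(X)$. The conditional $\alpha$-th moment of each sample's error, in Frobenius norm, is at most $\sigma_0^\alpha+\sigma_1^\alpha\|\nabla f(X)\|_F^\alpha$, where $\alpha\in(1,2]$.
\end{assumption}

\subsection{Warm-up: Analysis for Arbitrary Batch Size}

In \cite{source}, the gradient-dependent noise is bounded through the sum of the momentum weights. This sum is of order one, so only the batch can make that term small. We instead compare every past gradient with the current one before summing. The $\ell_\alpha$ norm of the weights then appears, and it is of order $(1-\beta)^{1/r}$.

\begin{theorem}\label{thm:batch}
Let Assumptions \ref{as:polar}, \ref{as:smooth} and \ref{as:noise} hold. Allow any integrable $\cF_0$-measurable $C_{-1}$, and put $S_{-1}=(1-\beta)C_{-1}-\nabla f(X_0)$. If
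\begin{equation}\label{eq:window}
\frac{B}{1-\beta}\ge\Big(\frac{20D\sigma_1}{\theta}\Big)^r,
\end{equation}
then, for all $\eta>0$ and $K\ge1$,
\[
\frac1K\sum_{k<K}\E\|\nabla f(X_k)\|_*\le\frac2\theta\left(\frac{\Delta}{\eta K}+\frac{3LD^2\eta}{1-\beta}+10D\sigma_0\lambda+\frac{2D\,\E\|S_{-1}\|_F}{(1-\beta)K}\right).
\]
\end{theorem}

The left side dominates the criterion $\min_k\E g_k$ of \cite{source}. Take their schedule $\eta=K^{-(2\alpha-1)/(3\alpha-2)}$ and $1-\beta=K^{-\alpha/(3\alpha-2)}$. Then \eqref{eq:window} holds for all large $K$, whatever $B$ and $\sigma_1$ are, and the rate is $\cO(K^{-(\alpha-1)/(3\alpha-2)})$.

\subsection{Analysis through the Descent Length}

Our main theorem uses a weaker, local hypothesis.

\begin{assumption}\label{as:local}
Let $\cS=\{X:f(X)\le f_0+\Delta\}$. The gradient is $L$-Lipschitz on every line segment contained in $\cS$. On the event $X_k\in\cS$, and conditionally on $\cF_k$, the samples $G_k^i$ are independent and unbiased, with $\E[\|G_k^i-\nabla f(X_k)\|_F^\alpha\mid\cF_k]\le\sigma^\alpha$.
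\end{assumption}

Assumptions \ref{as:smooth} and \ref{as:noise} imply this with $\sigma=\sigma_0+2\sigma_1\sqrt{L\Delta}$, because $\|\nabla f\|_F^2\le2L(f-f_\star)$. Outside $\cS$, curvature and noise may now grow arbitrarily fast.

Making the term $\Delta/(\eta K)$ smaller than $\eps$ forces $\eta K\ge\Delta/\eps$. This is the distance needed to descend a height $\Delta$ at slope $\eps$. Such a slow descent is possible only if most levels of $f$ contain a point of small slope. The next definition charges each level according to the slopes that actually occur near it.

\begin{definition}[Descent length]\label{def:length}
Let $\cS_0=\{X:f(X)\le f_0\}$. For $v\in\R$, define $s(v)\ge0$ by
\[
s(v)^2=\min\Big\{L(f_0-v)_+,\ \inf_{X\in\cS_0}\big(\|\nabla f(X)\|_F^2+L|f(X)-v|\big)\Big\}.
\]
For $\tau\ge0$, set
\[
\Lambda(\tau)=\int_{f_\star}^{f_0}\frac{dv}{\max\{\tau,s(v)\}} .
\]
\end{definition}

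The function $\Lambda$ is nonincreasing. For $\tau>0$, the product $\tau\Lambda(\tau)$ is nondecreasing and at most $\Delta$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:polar} and \ref{as:local} hold. For any $B\ge1$, $\eta>0$ and $\beta\in(0,1)$, put
\[
\cE=\frac{60LD^2\eta}{\theta(1-\beta)}+\frac{120D\sigma\lambda}{\theta}+11\Big(\frac{L^2D^2\Delta\,\eta}{\theta}\Big)^{1/3}.
\]
\begin{enumerate}
\item[(a)] If $0<\tau\le2\sqrt{L\Delta}$, $0<\delta\le1$ and $2\Lambda(\tau)\le\theta\delta\eta K\le4\Delta/\tau$, then
\[
\Prob\big(\#\{k<K:g_k>\tau\}\ge\delta K\big)\le\Big(\frac{\cE}{\delta\tau}\Big)^\alpha .
\]
\item[(b)] If $\tau\ge0$ and $\theta\eta K\ge2\Lambda(\tau)$, then $\E\min_{k<K}g_k\le\tau+r\cE$.
\end{enumerate}
\end{theorem}

The term $\Delta/(\eta K)$ is absent from these bounds. A short selection step turns them into a guarantee in expectation for a single computable point.

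\begin{corollary}\label{cor:complexity}
Let Assumptions \ref{as:polar} and \ref{as:local} hold, and fix any $B\ge1$. For small $\eps>0$, choose
\[
\eta=\eps^{r+1},\qquad1-\beta=\eps^r,\qquad K=\Big\lceil\frac{8\Lambda(\eps)}{\theta\eta}\Big\rceil=\cO\Big(\Lambda(\eps)\,\eps^{-\frac{2\alpha-1}{\alpha-1}}\Big).
\]
Then $\E\min_{k<K}g_k=\cO(\eps)$. If Assumptions \ref{as:smooth} and \ref{as:noise} hold, then $\cO(\eps^{-r}\log^{2r}(1/\eps))=o(K)$ further samples select an iterate $\widehat X$ with $\E\|\nabla f(\widehat X)\|_F=\cO(\eps)$.
\end{corollary}

The trivial estimate $\Lambda(\eps)\le\Delta/\eps$ recovers the complexity of \cite{source}. For many objectives this estimate is wasteful by a whole power of $\eps$.

\begin{proposition}\label{prop:length}
In (i)--(iii), suppose that $\cS_0$ is bounded.
\begin{enumerate}
\item[(i)] If $f$ is real-analytic, or definable in an o-minimal structure (for example, semialgebraic), then $\Lambda(0)<\infty$.
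\item[(ii)] If $f\in C^\kappa$ for an integer $\kappa\ge2$, then $\Lambda(\eps)=\cO(\eps^{-mn/\kappa})$. In particular, $\Lambda(\eps)=\eps^{-o(1)}$ for $f\in C^\infty$.
\item[(iii)] For every $F$ with locally Lipschitz gradient there is a Lebesgue-null set $\mathcal N\subset\R^{m\times n}$ such that $\Lambda(0)<\infty$ whenever $f=F-\ip A\cdot$ with $A\notin\mathcal N$.
\item[(iv)] Suppose that $\min_{i\le J}|f(X)-c_i|\le\|\nabla f(X)\|_F^2/\mu$ on $\cS_0$, for some numbers $c_1,\dots,c_J$ and $0<\mu\le L$. Then $\Lambda(0)\le5\sqrt{J\Delta/\mu}$.
\end{enumerate}
\end{proposition}

In cases (i), (iii) and (iv), the sample complexity is therefore
\[
\cO\big(\eps^{-(2\alpha-1)/(\alpha-1)}\big).
\]
Case (i) includes the training loss of any network with analytic activations, a nonnegative analytic loss function and a squared-norm penalty. Case (iii) needs no smoothness beyond that assumed in \cite{source}.

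\paragraph{Guarantees when $\alpha$ Is Unknown.}
For unknown $\alpha$, the rate $K^{-(\alpha-1)/(2\alpha)}$ is proved in \cite{source} when $\sigma_1=0$. Our two theorems remove this restriction and, for finite descent length, improve the exponent.

\begin{corollary}\label{cor:unknown}
Let Assumption \ref{as:polar} hold, and fix any $B\ge1$.
\begin{enumerate}
\item[(i)] Under Assumptions \ref{as:smooth} and \ref{as:noise}, with any $\sigma_1$, the choice $\eta=K^{-3/4}$, $1-\beta=K^{-1/2}$ gives $\min_{k<K}\E g_k=\cO(K^{-(\alpha-1)/(2\alpha)})$.
\item[(ii)] Under Assumption \ref{as:local}, if $\Lambda(0)<\infty$, the choice $\eta=(\log K)/K$, $1-\beta=\eta^{2/3}$ gives $\E\min_{k<K}g_k=\cO\big((K^{-1}\log K)^{2(\alpha-1)/(3\alpha)}\big)$.
\end{enumerate}
\end{corollary}

The schedule in (ii) uses only $K$. For $\alpha>4/3$, its rate is faster than the worst-case rate with $\alpha$ known.

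\subsection{Lower Bounds}

For the exact polar map, condition \eqref{eq:window} reads $\sqrt{d_0}\,\sigma_1\lambda\le1/20$. Only the numerical constant can be improved.

\begin{proposition}\label{prop:lb1}
Let $m=n=d\ge2$, let $\cT$ be the exact polar map, and suppose that $\sqrt{d-1}\,\sigma_1\lambda\ge80$. There is an instance of Assumptions \ref{as:smooth} and \ref{as:noise} with $\sigma_0=0$ such that, for every $\eta>0$, $\Prob(g_k\ge1\text{ for all }k)\ge1/2$.
\end{proposition}

Next, let $\hat k$ be uniform on $\{0,\dots,K-1\}$ and independent of the run. Theorem~\ref{thm:main}(a) gives $\Prob(g_{\hat k}>\eps)\le\delta+(\cE/(\delta\eps))^\alpha$. Take $\eta=(c\eps)^{r+1}$ and $1-\beta=(c\eps)^r$ with a small constant $c$. If $\Lambda(0)<\infty$, then $\cO(\eps^{-(r+1)})$ samples bring this probability below any prescribed positive constant. No choice of constant parameters achieves a better order.

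\begin{proposition}\label{prop:lb2}
Let $f(x)=x^2/2$ on $\R$, $x_0=1$, $\cT=\operatorname{sign}$, $0<\eps\le1/54$ and $c_\alpha=21^{-r}/108$. There is i.i.d.\ additive noise, with mean zero and $\alpha$-th absolute moment at most one, such that for all $\eta,\beta,B,K$:
\begin{enumerate}
\item[(i)] if $BK\le c_\alpha\eps^{-(r+1)}$, then $\Prob(g_{\hat k}>\eps)\ge1/36$;
\item[(ii)] if $BK\le c_\alpha\eps^{-(r+2)}$, then $\frac1K\sum_{k<K}\E g_k\ge\eps/36$.
\end{enumerate}
\end{proposition}

Part (ii) explains why Theorem~\ref{thm:main} counts iterates. An analysis that bounds the average gradient norm cannot improve on the exponent $r+2$, even for a quadratic.

\section{Conclusion}

Momentum averages gradient-dependent noise as effectively as a batch does, so \Muon{} needs no minimum batch size. Its complexity is controlled by the descent length, which depends on how many values of the objective are nearly critical. For analytic, definable and generic objectives with a bounded initial sublevel set, this lowers the exponent from $(3\alpha-2)/(\alpha-1)$ to $(2\alpha-1)/(\alpha-1)$. Both conclusions hold for inexact and randomized polar maps.

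\appendix

\section{Preparation Lemmas}

The first lemma is classical in form. It combines the von Bahr--Esseen inequality \cite{vbe} with a predictable-weight argument in the style of Garsia \cite{garsia}. We prove it to fix the constants.

\begin{lemma}\label{lem:mart}
Let $Z_1,\dots,Z_N$ be matrix martingale differences for a filtration $(\mathcal H_i)$. Suppose that $\E[\|Z_i\|_F^\alpha\mid\mathcal H_{i-1}]\le v_i$, where $v_i$ is integrable and $\mathcal H_{i-1}$-measurable. With $V=\sum_iv_i$,
\[
\E\Big\|\sum_iZ_i\Big\|_F^\alpha\le3\,\E V,\qquad \E\Big\|\sum_iZ_i\Big\|_F\le3\,\E[V^{1/\alpha}].
\]
\end{lemma}

\begin{proof}
We first show that, in a Euclidean space,
\begin{equation}\label{eq:power}
\|x+y\|^\alpha\le\|x\|^\alpha+\alpha\|x\|^{\alpha-2}\ip xy+3\|y\|^\alpha,
\end{equation}
where the middle term is zero if $x=0$. Let $x\ne0$. By concavity of $t\mapsto t^{\alpha/2}$, the inequality holds with last term $\frac\alpha2\|x\|^{\alpha-2}\|y\|^2$. If $\|y\|\le\|x\|$, this term is at most $\|y\|^\alpha$. If $\|y\|>\|x\|$, exchanging the roles of $x$ and $y$ gives
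\[
\|x+y\|^\alpha\le\|y\|^\alpha+\alpha\|y\|^{\alpha-2}\ip xy+\|x\|^\alpha.
\]
Replacing $\|y\|^{\alpha-2}$ by $\|x\|^{\alpha-2}$ costs at most $\alpha\|x\|^{\alpha-1}\|y\|\le2\|y\|^\alpha$. This proves \eqref{eq:power}.

For $Y_i=\sum_{j\le i}Z_j$, it follows that $\E[\|Y_i\|_F^\alpha\mid\mathcal H_{i-1}]\le\|Y_{i-1}\|_F^\alpha+3v_i$. Summing gives the first claim.

For the second, take $\iota>0$ and put $V_i=\iota+\sum_{j\le i}v_j$ and $U_i=\|Y_i\|_F^\alpha V_i^{-1/r}$. Since $V_i$ is predictable and nondecreasing,
\[
\E[U_i\mid\mathcal H_{i-1}]\le U_{i-1}+3v_iV_i^{-1/r}\le U_{i-1}+3\alpha\big(V_i^{1/\alpha}-V_{i-1}^{1/\alpha}\big).
\]
Thus $\E U_N\le3\alpha\,\E[V_N^{1/\alpha}]$. H\"older's inequality yields
\[
\E\|Y_N\|_F\le(\E U_N)^{1/\alpha}\big(\E[V_N^{1/\alpha}]\big)^{1/r}\le(3\alpha)^{1/\alpha}\,\E[V_N^{1/\alpha}].
\]
Use $3\alpha\le3^\alpha$ and let $\iota\downarrow0$.
\end{proof}

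\begin{lemma}\label{lem:segment}
Let Assumption \ref{as:local} hold and let $f(X)<f_0+\Delta$. If $u:=f(X)+\ip{\nabla f(X)}Y+\frac L2\|Y\|_F^2$ is less than $f_0+\Delta$, then the segment $[X,X+Y]$ lies in $\cS$ and $f(X+Y)\le u$. Moreover, $\|\nabla f(X)\|_F^2\le2L(f(X)-f_\star)$.
\end{lemma}

\begin{proof}
The convex function $Q(t)=f(X)+t\ip{\nabla f(X)}Y+\frac L2t^2\|Y\|_F^2$ is below $f_0+\Delta$ at $t=0$ and $t=1$, hence on $[0,1]$. Suppose there were a first $t\in[0,1]$ with $f(X+tY)=f_0+\Delta$. The usual descent inequality on $[X,X+tY]\subset\cS$ would give $f_0+\Delta\le Q(t)$, a contradiction. So the whole segment lies in $\cS$, and the descent inequality applies to it. For the last claim, take $Y=-\nabla f(X)/L$.
\end{proof}

\section{Missing Proof of Section \ref{sec:polar}}

\begin{proof}[Proof of Proposition \ref{prop:kacz}]
Both polynomials are nondecreasing on $[0,1]$ and fix $0$ and $1$. Hence $\|\cT(M)\|_{\rm op}\le1$ and
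\[
\ip M{\cT(M)}=\ip W{p_q(W/\|W\|_{\rm op})}\ge\|W\|_{\rm op}.
\]
Let $j$ be the first sampled index, and put $z_j(t)=e_j^\top(M^\top M)^te_j$ for $t>0$. This is a positive sum of exponentials in $t$, so it is log-convex. The vector $y=(MM^\top)^hMe_j$ is nonzero and lies in the range of $Q$. Therefore
\[
\|W\|_{\rm op}\ge\frac{\|M^\top y\|}{\|y\|}=\Big(\frac{z_j(2h+2)}{z_j(2h+1)}\Big)^{1/2}\ge\frac{z_j(3/2)}{z_j(1)} .
\]
The index $j$ has probability $z_j(1)/\|M\|_F^2$. If $s_1,\dots,s_{d_0}$ are the singular values of $M$, averaging over $j$ and using Chebyshev's sum inequality gives
\[
\E\ip M{\cT(M)}\ge\frac{\sum_is_i^3}{\sum_is_i^2}\ge\frac{\|M\|_*}{d_0}.\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}

Put $H=1/(1-\beta)$, $\xi_k=G_k-\nabla f(X_k)$ and $S_k=(1-\beta)M_k-\nabla f(X_k)$ for $k\ge0$. Define the Nesterov weights $a_0=1-\beta^2$ and $a_j=(1-\beta)\beta^{j+1}$ for $j\ge1$. They satisfy
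\[
\sum_{j\ge0}a_j=1,\qquad\sum_{j>k}a_j=\beta^{k+2},\qquad\sum_jja_j\le H,\qquad a_j\le\frac2H,\qquad ja_j\le1 .
\]
Consequently,
\begin{equation}\label{eq:weights}
\Big(\sum_ja_j^\alpha\Big)^{1/\alpha}\le\sqrt2\,H^{-1/r},\qquad\Big(\sum_j(ja_j)^\alpha\Big)^{1/\alpha}\le H^{1-1/r}.
\end{equation}
Let $\ell_{k,j}=\eta\sum_{i=(k-j)_+}^{k-1}\|O_i\|_F$ be the length of the polygonal path from $X_{(k-j)_+}$ to $X_k$. By Minkowski's inequality, $\|\ell_{k,j}\|_{L^2}\le jD\eta$.

\begin{lemma}\label{lem:align}
Under Assumption \ref{as:polar}, $\ip{\nabla f(X_k)}{\E[O_k\mid\cG_k]}\ge\theta\|\nabla f(X_k)\|_*-2D\|S_k\|_F$.
\end{lemma}

\begin{proof}
Since $\nabla f(X_k)=(1-\beta)M_k-S_k$, the left side is at least $\theta\|\nabla f(X_k)+S_k\|_*-D\|S_k\|_F$. Now use $\theta\|S_k\|_*\le D\|S_k\|_F$.
\end{proof}

\begin{lemma}\label{lem:error}
If $\nabla f$ is $L$-Lipschitz on each segment $[X_i,X_{i+1}]$ with $i<k$, then
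\[
\|S_k\|_F\le\beta^k\|S_{-1}\|_F+L\sum_{j\ge1}a_j\ell_{k,j}+\Big\|\sum_{t=0}^ka_{k-t}\xi_t\Big\|_F .
\]
\end{lemma}

\begin{proof}
Unrolling \eqref{eq:muon} gives $(1-\beta)M_k=\beta^{k+2}(1-\beta)C_{-1}+\sum_{t=0}^ka_{k-t}G_t$. Hence
\[
S_k=\beta^{k+2}S_{-1}+\sum_{j\ge1}a_j\big(\nabla f(X_{(k-j)_+})-\nabla f(X_k)\big)+\sum_{t=0}^ka_{k-t}\xi_t .
\]
Apply the triangle inequality along the path.
\end{proof}

\begin{lemma}\label{lem:noise}
Under Assumptions \ref{as:polar}, \ref{as:smooth} and \ref{as:noise},
\[
\E\Big\|\sum_{t=0}^ka_{k-t}\xi_t\Big\|_F\le5\lambda\big(\sigma_0+\sigma_1\E g_k+\sigma_1LD\eta H\big).
\]
\end{lemma}

\begin{proof}
Order the terms $a_{k-t}(G_t^i-\nabla f(X_t))/B$ lexicographically in $(t,i)$. They are martingale differences, where the history before $(t,i)$ is $\sigma(\cF_t,G_t^1,\dots,G_t^{i-1})$. Their conditional $\alpha$-th moments are at most $(a_{k-t}/B)^\alpha(\sigma_0+\sigma_1g_t)^\alpha$. These bounds are predictable, and they are integrable because $g_t\le g_0+L\ell_{t,t}$.

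Let $V$ be the sum of the bounds. Pathwise, $g_{k-j}\le g_k+L\ell_{k,j}$, so Minkowski's inequality gives
\[
V^{1/\alpha}\le B^{-1/r}\Big[(\sigma_0+\sigma_1g_k)\Big(\sum_ja_j^\alpha\Big)^{1/\alpha}+\sigma_1L\Big(\sum_ja_j^\alpha\ell_{k,j}^\alpha\Big)^{1/\alpha}\Big].
\]
By Jensen's inequality and \eqref{eq:weights}, $\E[V^{1/\alpha}]\le\sqrt2\lambda(\sigma_0+\sigma_1\E g_k+\sigma_1LD\eta H)$. Apply the second bound of Lemma~\ref{lem:mart} and $3\sqrt2\le5$.
\end{proof}

\section{Missing Proofs of Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:batch}}

Smoothness and Lemma~\ref{lem:align} give
\[
\E f(X_{k+1})\le\E f(X_k)-\theta\eta\,\E\|\nabla f(X_k)\|_*+2D\eta\,\E\|S_k\|_F+\tfrac12LD^2\eta^2 .
\]
Condition \eqref{eq:window} says that $10D\sigma_1\lambda\le\theta/2$. By Lemmas~\ref{lem:error} and~\ref{lem:noise},
\[
2D\,\E\|S_k\|_F\le2D\beta^k\E\|S_{-1}\|_F+\tfrac52LD^2\eta H+10D\sigma_0\lambda+\tfrac\theta2\E g_k .
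\]
Use $g_k\le\|\nabla f(X_k)\|_*$ and sum over $k<K$:
\begin{equation}\label{eq:sum}
\E f(X_K)-f_\star+\frac{\theta\eta}2\sum_{k<K}\E\|\nabla f(X_k)\|_*\le\Delta+\eta K\big(3LD^2\eta H+10D\sigma_0\lambda\big)+2D\eta H\,\E\|S_{-1}\|_F .
\end{equation}
Dividing by $\theta\eta K/2$ proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Since $s(v)\le\sqrt{L\Delta}$ on $[f_\star,f_0]$, we have
\begin{equation}\label{eq:lower}
\Lambda(t)\ge\tfrac12\sqrt{\Delta/L}\qquad\text{for }0\le t\le2\sqrt{L\Delta}.
\end{equation}
Steps 1--4 prove part (a).

\paragraph{Step 1: the potential.}
Define
\[
w(v)=\frac{\tau}{\max\{\tau,s(v)\}},\qquad\phi(v)=\int_{f_0}^vw(z)\,dz .
\]
The function $s^2$ is an infimum of nonnegative $L$-Lipschitz functions, so it is $L$-Lipschitz. Hence $w=\tau(\max\{\tau^2,s^2\})^{-1/2}$ is $L/(2\tau^2)$-Lipschitz, with values in $(0,1]$.

For every $X$ we have $s(f(X))\le\|\nabla f(X)\|_F$. Indeed, a point of $\cS_0$ can be used in the infimum, and $s=0$ on $[f_0,\infty)$. It follows that
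\begin{equation}\label{eq:phi}
w(f(X_k))\,g_k\ge\min\{g_k,\tau\},\qquad\phi(f_\star)=-\tau\Lambda(\tau),\qquad\phi(f_0+\Delta)=\Delta .
\end{equation}

\paragraph{Step 2: localization.}
Put $P_k=\ip{\nabla f(X_k)}{O_k}$, $u_0=f_0$, and
\[
u_{k+1}=f(X_k)-\eta P_k+\tfrac L2\eta^2\|O_k\|_F^2,\qquad T=\inf\{k:u_k\ge f_0+\Delta\}.
\]
The indicator $I_k=\mathbf 1\{k<T\}$ is $\cF_k$-measurable. By induction and Lemma~\ref{lem:segment}, on $\{k<T\}$ the polygonal path from $X_0$ to $X_k$ lies in $\cS$, and
\[
f(X_k)\le u_k<f_0+\Delta,\qquad g_k^2\le4L\Delta .
\]
The same lemma gives $\|S_{-1}\|_F=g_0\le\sqrt{2L\Delta}$. By Lemma~\ref{lem:error}, on $\{k<T\}$ we have $\|S_k\|_F\le R_k$, where
\[
R_k:=\beta^k\sqrt{2L\Delta}+L\sum_{j\ge1}a_j\ell_{k,j}+\Big\|\sum_{t=0}^ka_{k-t}I_t\xi_t\Big\|_F .
\]
The terms $a_{k-t}I_t(G_t^i-\nabla f(X_t))/B$ are martingale differences with conditional $\alpha$-th moments at most $(a_{k-t}\sigma/B)^\alpha$. The first bound of Lemma~\ref{lem:mart} and \eqref{eq:weights} therefore yield
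\begin{equation}\label{eq:R}
\|R_k\|_{L^\alpha}\le\beta^k\sqrt{2L\Delta}+LD\eta H+5\sigma\lambda .
\end{equation}

\paragraph{Step 3: a pathwise inequality.}
Write $w_k=w(f(X_k))$. The function $\phi$ is increasing and $1$-Lipschitz, and its derivative is $L/(2\tau^2)$-Lipschitz. So, for $k<T$,
\begin{align*}
\phi(u_{k+1})&\le\phi(f(X_k)-\eta P_k)+\tfrac L2\eta^2\|O_k\|_F^2\\
&\le\phi(u_k)-\eta w_kP_k+\frac{L\eta^2P_k^2}{4\tau^2}+\tfrac L2\eta^2\|O_k\|_F^2\\
&\le\phi(u_k)-\eta w_kP_k+\frac{3L^2\Delta\eta^2}{\tau^2}\|O_k\|_F^2 .
\end{align*}
The last line uses $P_k^2\le4L\Delta\|O_k\|_F^2$ and $\tau^2\le4L\Delta$.

For all $k$, define $Z_k=I_kw_k\ip{\nabla f(X_k)}{\E[O_k\mid\cG_k]-O_k}$. For $k<T$, Lemma~\ref{lem:align} and \eqref{eq:phi} give
\[
-w_kP_k\le Z_k-\theta\min\{g_k,\tau\}+2DR_k.
\]
Summing over $k<K\wedge T$ and using $\phi(u_0)=0$, we obtain
\begin{equation}\label{eq:path}
\phi(u_{K\wedge T})+\theta\eta\sum_{k<K\wedge T}\min\{g_k,\tau\}\le\eta K(\Xi_1+\Xi_2+\Xi_3),
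\end{equation}
where
\[
\Xi_1=\frac{2D}K\sum_{k<K}R_k,\qquad\Xi_2=\frac1K\sum_{k<K}Z_k,\qquad\Xi_3=\frac{3L^2\Delta\eta}{\tau^2K}\sum_{k<K}\|O_k\|_F^2 .
\]
Suppose that $g_k>\tau$ for at least $\delta K$ indices $k<K$. There are two cases.
\begin{itemize}
\item If $T\le K$, the left side of \eqref{eq:path} is at least $\phi(f_0+\Delta)=\Delta\ge\theta\delta\tau\eta K/4$.
\item If $T>K$, then $u_K\ge f(X_K)\ge f_\star$. The left side is then at least $-\tau\Lambda(\tau)+\theta\delta\tau\eta K\ge\theta\delta\tau\eta K/2$.
\end{itemize}
In both cases, some $\Xi_i$ is at least $y:=\theta\delta\tau/12$.

\paragraph{Step 4: three tail bounds.}
Write $\cE=\cE_1+\cE_2$, where $\cE_2$ is the cube-root term. The hypothesis on $K$ and \eqref{eq:lower} give $1/K\le\theta\delta\eta\sqrt{L/\Delta}$. From \eqref{eq:R},
\[
\|\Xi_1\|_{L^\alpha}\le2D\big(\sqrt2L\eta H+LD\eta H+5\sigma\lambda\big)\le5LD^2\eta H+10D\sigma\lambda=\frac{\theta\cE_1}{12}.
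\]
Hence $\Prob(\Xi_1\ge y)\le(\cE_1/(\delta\tau))^\alpha$.

Each $Z_k$ is $\cG_{k+1}$-measurable, with $\E[Z_k\mid\cG_k]=0$ and $\E Z_k^2\le4L\Delta D^2$. Using $\tau\le2\sqrt{L\Delta}$ again,
\[
\E\Xi_2^2\le\frac{4L\Delta D^2}K\le\frac{8L^2D^2\Delta\,\theta\delta\eta}{\tau},\qquad\E\Xi_3\le\frac{3L^2D^2\Delta\eta}{\tau^2}.
\]
The inequalities of Chebyshev and Markov give
\[
\Prob(\Xi_2\ge y)+\Prob(\Xi_3\ge y)\le(1152+36)\frac{L^2D^2\Delta\eta}{\theta\delta\tau^3}\le\Big(\frac{\cE_2}{\delta\tau}\Big)^3 .
\]
We may assume $\cE\le\delta\tau$, since otherwise (a) is trivial. The three probabilities then add up to at most $(\cE_1^\alpha+\cE_2^\alpha)/(\delta\tau)^\alpha\le(\cE/(\delta\tau))^\alpha$. This proves (a).

\paragraph{Step 5: part (b).}
Let $\tau+\cE\le t\le2\sqrt{L\Delta}$. By the definition of $\cE$ and \eqref{eq:lower},
\begin{equation}\label{eq:eta}
\theta\eta\le\frac{\cE}{60L}\le\frac{t}{60L}\le\Lambda(t).
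\end{equation}
The integer $K_t=\lceil2\Lambda(t)/(\theta\eta)\rceil$ is at most $K$ and satisfies $2\Lambda(t)\le\theta\eta K_t\le3\Lambda(t)\le4\Delta/t$. Apply (a) to the first $K_t$ iterates, with threshold $t$ and $\delta=1$. This gives $\Prob(\min_{k<K}g_k>t)\le(\cE/t)^\alpha$. For $t>2\sqrt{L\Delta}$ the probability is zero, because $g_0\le\sqrt{2L\Delta}$. Therefore
\[
\E\min_{k<K}g_k\le\tau+\cE+\int_{\cE}^\infty(\cE/t)^\alpha\,dt=\tau+r\cE,
\]
which is (b).\qed

\subsection{Proofs of Corollaries \ref{cor:complexity} and \ref{cor:unknown}}

\begin{proof}[Proof of Corollary \ref{cor:complexity}]
We have $\eta H=\eps$, $\lambda\le\eps$ and $\eta^{1/3}\le\eps$, the last because $r\ge2$. So $\cE=\cO(\eps)$, and Theorem~\ref{thm:main}(b) with $\tau=\eps$ proves the first claim.

The selection step is as follows. For every power of two $K'\le K$, including $K'=1$, draw $\lceil\log_2(1/\eps)\rceil$ independent uniform indices from $\{0,\dots,K'-1\}$, independently of the run. The corresponding iterates form $N=\cO(\log^2(1/\eps))$ candidates, among them $X_0$. Estimate the gradient at each candidate by the mean of $B'=\lceil N^{r-1}\eps^{-r}\rceil$ fresh samples. Return the candidate whose estimate has the smallest norm. The cost $NB'$ is as stated, and it is $o(K)$ by \eqref{eq:lower}.

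Let $g_{\min}$ be the smallest true gradient norm among the candidates, and let $e_{\max}$ be the largest estimation error. Then
\[
\|\nabla f(\widehat X)\|_F\le g_{\min}+2e_{\max}.
\]
For $\eps+\cE\le t\le2\sqrt{L\Delta}$, inequality \eqref{eq:eta} provides a power of two $K'$ with $4\Lambda(t)\le\theta\eta K'\le8\Lambda(t)$, and this $K'$ is at most $K$. Theorem~\ref{thm:main}(a) with $\delta=1/2$ gives $\Prob(g_{\min}>t)\le(2\cE/t)^\alpha+\eps$. Since $g_{\min}\le g_0\le2\sqrt{L\Delta}$, integration yields $\E g_{\min}=\cO(\eps)$.

For small $\eps$, condition \eqref{eq:window} holds. Also $\eta K\eps=\cO(1)$, because $\eps\Lambda(\eps)\le\Delta$. So \eqref{eq:sum}, applied with horizon $k$, gives $\E g_k^2\le2L(\E f(X_k)-f_\star)=\cO(1)$ uniformly in $k\le K$. By Lemma~\ref{lem:mart}, each estimation error has $\alpha$-th moment $\cO((B')^{1-\alpha})=\cO(\eps^\alpha/N)$. Summing over the candidates gives $\E e_{\max}^\alpha=\cO(\eps^\alpha)$, hence $\E e_{\max}=\cO(\eps)$.
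\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unknown}]
In (i), condition \eqref{eq:window} holds for large $K$. Theorem~\ref{thm:batch} then gives $\cO(K^{-1/4}+K^{-1/(2r)})=\cO(K^{-1/(2r)})$. In (ii), $\theta\eta K=\theta\log K\ge2\Lambda(0)$ for large $K$. Theorem~\ref{thm:main}(b) with $\tau=0$ gives $\cO(\eta^{1/3}+\eta^{2/(3r)})=\cO(\eta^{2/(3r)})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:length}}

Let $\omega(t)\le\Delta$ be the Lebesgue measure of $\{v\in[f_\star,f_0]:s(v)<t\}$. By Tonelli's theorem, for $0\le\tau\le1$,
\begin{equation}\label{eq:cake}
\Lambda(\tau)=\int_\tau^\infty\frac{\omega(t)}{t^2}\,dt\le\Delta+\int_\tau^1\frac{\omega(t)}{t^2}\,dt .
\end{equation}
Let $\mathcal V(t)=\{f(X):X\in\cS_0,\ \|\nabla f(X)\|_F\le t\}$ be the set of nearly critical values. If $v\le f_0$ and $s(v)<t$, then $v$ is within $t^2/L$ of $\mathcal V(t)\cup\{f_0\}$. So whenever $\mathcal V(t)$ is covered by $N$ intervals of total length $\ell$,
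\begin{equation}\label{eq:cover}
\omega(t)\le\ell+(2N+1)t^2/L .
\end{equation}

\emph{(i)} We use the Kurdyka--\L{}ojasiewicz inequality in the following form. Every point $\bar X$ has a neighborhood $U$, a number $b>0$ and a nonincreasing integrable function $\psi:(0,b)\to(0,\infty)$ such that, for $X\in U$, we have $|f(X)-f(\bar X)|<b$ and
\[
\psi\big(|f(X)-f(\bar X)|\big)\,\|\nabla f(X)\|_F\ge1\qquad\text{whenever }f(X)\ne f(\bar X).
\]
For analytic $f$, one can take $\psi(u)=Cu^{-\vartheta}$ with $0\le\vartheta<1$ \cite{loj}. For definable $f$, add the derivatives of the concave desingularizing functions of $f$ and $-f$ \cite{kur,abrs}.

By monotonicity of $\psi$, a point $X\in U$ with $\|\nabla f(X)\|_F\le t$ satisfies $|f(X)-f(\bar X)|\le b(t)$, where $b(t)$ is the measure of $\{u:\psi(u)\ge1/t\}$. Moreover,
\[
\int_0^\infty\frac{b(t)}{t^2}\,dt=\int_0^b\psi(u)\,du<\infty.
\]
Finitely many such neighborhoods cover the compact set $\cS_0$. The claim follows from \eqref{eq:cover} and \eqref{eq:cake}.

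\emph{(ii)} Put $d=mn$. We use this special case of Yomdin's quantitative Sard theorem \cite{yomdin}: if $f$ is $C^\kappa$ on a closed ball in $\R^d$, there is a constant $C$ such that, for $0<t\le1$, the values of $f$ at points of the ball with gradient norm at most $t$ can be covered by at most $Ct^{-d/\kappa}$ intervals of length $t$. Applied to a ball containing $\cS_0$, it gives $\omega(t)=\cO(t^{1-d/\kappa})$. Now use \eqref{eq:cake}.

\emph{(iii)} Again put $d=mn$. Fix an integer $\rho\ge1$, and let $L'$ be a Lipschitz constant of $\nabla F$ on $[-\rho,\rho]^d$. For $0<t\le1$, split this cube into $\lceil2\rho\sqrt d/t\rceil^d$ equal cubic cells, each of diameter at most $t$. Let $N_A(t)$ count the cells whose center $Y$ satisfies $\|\nabla F(Y)-A\|_F\le(1+L')t$.

A given cell is counted exactly when $A$ lies in a ball of volume $\cO(t^d)$. Hence $\int N_A(t)\,dA$ is bounded uniformly in $t$. By Tonelli's theorem, $\int_0^1N_A(t)\,dt<\infty$ outside a null set of matrices $A$. Let $\mathcal N$ be the union of these null sets over $\rho$.

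Let $A\notin\mathcal N$, and choose $\rho$ so that the cube contains $\cS_0$. A cell containing a point with $\|\nabla f\|_F\le t$ has $\|\nabla f\|_F\le(1+L')t$ throughout. It is therefore counted by $N_A(t)$, and $f$ maps it into an interval of length $(1+L')t^2$. By \eqref{eq:cover}, $\omega(t)/t^2=\cO(N_A(t)+1)$, which is integrable on $(0,1]$.

\emph{(iv)} Here $\mathcal V(t)$ is covered by $J$ intervals of length $2t^2/\mu$. Thus $\omega(t)\le\min\{\Delta,5Jt^2/\mu\}$, and the identity in \eqref{eq:cake} gives $\Lambda(0)\le2\sqrt{5J\Delta/\mu}\le5\sqrt{J\Delta/\mu}$.\qed

\subsection{Proof of Proposition \ref{prop:lb1}}

Both lower bounds use a biased sample corrected by a rare spike, a standard device in heavy-tailed lower bounds \cite{zhang20,hfh}. For $\zeta\sim\mathrm{Bernoulli}(p)$,
\begin{equation}\label{eq:bern}
\|\zeta/p-1\|_{L^\alpha}\le p^{-1/r}+1\le2p^{-1/r}.
\end{equation}

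Let $A_1=\operatorname{diag}(1,0,\dots,0)$, $A_2=\frac2{d-1}\operatorname{diag}(0,1,\dots,1)$ and $A=A_1+A_2$. Set $X_0=0$ and
\[
f(X)=\chi(\ip AX),\qquad\chi(y)=\int_{-1}^y\min\{1,(1+z)_+\}\,dz .
\]
Then $f\ge0$ and $\nabla f$ is $5$-Lipschitz. With $p=1/(100BH)$ and a fresh $\zeta$, a sample is $\chi'(\ip AX)\,(A_1+(2\zeta/p-1)A_2)$. It is unbiased. By \eqref{eq:bern} and $p^{-1/r}\le10/\lambda$, its error has $L^\alpha$ norm at most
\[
\frac{8p^{-1/r}}{\sqrt{d-1}}\,\|\nabla f(X)\|_F\le\sigma_1\|\nabla f(X)\|_F.
\]

Let $y_k=\ip A{X_k}$, let $\bar\zeta_k$ be the mean of the Bernoulli variables in batch $k$, and define
\[
b_k=\frac2p\sum_{j=0}^ka_j\bar\zeta_{k-j}-(1-\beta^{k+2}).
\]
If $y_0,\dots,y_k\ge0$, then $(1-\beta)M_k=(1-\beta^{k+2})A_1+b_kA_2$. If also $b_k<0$, then $O_k=\operatorname{diag}(1,-1,\dots,-1)$ and $y_{k+1}=y_k+\eta$. In all cases $y_{k+1}\ge y_k-3\eta$, since $\|A\|_*=3$.

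By the maximal inequality for averages of nonnegative i.i.d.\ variables, with probability at least $1/2$ we have $\sum_{k<N}\bar\zeta_k\le2pN$ for every $N\ge1$. Work on this event, and put $J=\lceil6H\rceil\le7H$. We count the indices $k<N$ with $b_k\ge0$.
\begin{itemize}
\item At most $2pBN=N/(50H)$ indices $k<N$ have $\bar\zeta_k>0$. So at most $0.14N$ indices have $\bar\zeta_{k-j}>0$ for some $0\le j<J$.
\item Any other index with $b_k\ge0$ must satisfy $k\ge J$, and therefore $\sum_{j=J}^ka_j\bar\zeta_{k-j}\ge p/4$. Added over $k<N$, these sums are at most $2pN\beta^J\le2e^{-6}pN$. So there are at most $8e^{-6}N<0.02N$ such indices.
\end{itemize}
For every $N$, fewer than $N/4$ of the indices $k<N$ thus have $b_k\ge0$. By induction, $y_N\ge0$ for all $N$. Hence $g_N=\|A\|_F\ge1$.\qed

\subsection{Proof of Proposition \ref{prop:lb2}}

Let $p=(21\eps)^r$. Take the noise $10\eps(\zeta/p-1)+U$, where $U$ is uniform on $[-\eps,\eps]$ and independent of $\zeta$. By \eqref{eq:bern}, its $L^\alpha$ norm is at most $21\eps p^{-1/r}=1$. Its law has a density, so $M_k\ne0$ almost surely and every step equals $\pm\eta$. Put $N=\lfloor\eps/\eta\rfloor+1$. We claim that
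\begin{equation}\label{eq:claim}
\Prob(|x_{\hat k}|>\eps)\ge\frac1{36}\qquad\text{if }\ \eta>2\eps\ \text{ or }\ 9N\le\min\Big\{K,\frac1{2pB}\Big\}.
\end{equation}

If $\eta>2\eps$, no two consecutive iterates lie in $[-\eps,\eps]$, and $x_0$ does not lie there. The probability is then at least $1/2$.

In the other case, split the run into blocks of $9N$ iterations. There are at least $K/(18N)$ complete blocks. Each has no spike with probability at least $1-9NpB\ge1/2$. Consider a block with no spike, and suppose that $|x_k|\le2\eps$ throughout it. Then $G_k\in[-13\eps,-7\eps]$ in the block, so
\[
M_{k+1}=\beta M_k+G_{k+1}+\beta(G_{k+1}-G_k)\le\beta M_k-\eps .
\]
Once $M_k$ is negative, it stays negative within the block. The iterates therefore form at most two monotone runs, each of at most $4\eps/\eta$ steps. This contradicts $9N-1\ge8N>8\eps/\eta$.

So some iterate of the block has $|x_k|>2\eps$. Since $(N-1)\eta\le\eps$, at least $N$ iterates of the block have $|x_k|>\eps$. The expected number of such iterates in the run is at least $K/36$, which proves \eqref{eq:claim}.

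By \eqref{eq:claim}, both (i) and (ii) hold when $\eta>2\eps$. Assume now that $\eta\le2\eps$, so that $9N\le27\eps/\eta$.

\emph{(i)} If $\eta K\le1/2$, every iterate is at least $1/2$. Otherwise $9N\le54\eps K\le\min\{K,1/(2pB)\}$, because $BK\le1/(108\eps p)$. Then \eqref{eq:claim} applies.

\emph{(ii)} If $\eta K\le1/\eps$, at least $\min\{K,1/(2\eta)\}\ge\eps K/2$ iterates are at least $1/2$. The average is then at least $\eps/4$. Otherwise $9N\le27\eps^2K\le\min\{K,1/(2pB)\}$, because $BK\le1/(108\eps^2p)$. Then \eqref{eq:claim} gives an average of at least $\eps/36$.\qed

\section{Limitations}

The worst-case exponent over all smooth functions remains $r+2$, as the known lower bounds require. In Proposition~\ref{prop:length}(i)--(iii), the constants depend on the objective and may grow quickly with the dimension. The exponent $r+1$ is proved for the best iterate, for most iterates and for a selected output. We do not claim it for $\min_k\E g_k$, for which Theorem~\ref{thm:batch} is our guarantee. Proposition~\ref{prop:lb2} concerns constant parameters and a uniformly drawn iterate, so it leaves room for other schedules and output rules. Finally, the cube-root term in $\cE$ does not affect the exponents above, but it persists when $\sigma=0$, and we do not know whether it is needed.

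\end{document}
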